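# Rank Dominance and a Rate Dichotomy for Dikin's Affine Scaling Algorithm in Nonconvex Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the iterates of Dikin's affine scaling algorithm converge on nonconvex quadratic programs with general linear constraints, without nondegeneracy assumptions. First, we extend Tseng's rank dominance condition beyond box constraints and show that it characterizes linear convergence, for every radius below 1 and every finite stepsize cap. If it holds, the iterates converge linearly whenever their objective values are bounded below. If it fails, then for some choice of the remaining data they converge at the exact rate $1/k$ from an open set of starting points. Second, for unit stepsizes, we show that the limit of any convergent run satisfies 1st-order and weak 2nd-order optimality conditions, and that the rate is either linear or exactly $1/k$. This dichotomy excludes one case, in which exactly two bounds carry multipliers and the radius is at least $3\sqrt2/5$. There the rate $k^{-1/2}$ can occur. Third, with unit stepsizes and a vanishing regularization of the subproblem, the iterates converge linearly to a point satisfying both conditions for every Hessian, provided their objective values are bounded below.

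**Key words.** Nonconvex quadratic minimization, affine-scaling algorithm, degeneracy, rank dominance, convergence rate, potential function.

## 1 Introduction

Our subject is the quadratic program (QP)

$$\min\ f(x)\doteq\tfrac12x^TQx+c^Tx\quad\text{subject to}\quad Ax=b,\ 0\le x\le u,\tag{1}$$

with $Q\in\Re^{n\times n}$ symmetric, $A\in\Re^{m\times n}$ and $u\in(0,\infty]^n$. Box constraints correspond to $m=0$.

The affine-scaling (AS) algorithm of Dikin [4] (see also [18, 19]) has a radius $\beta\in(0,1)$ and a stepsize cap $\bar t\in[1,\infty)$. From a feasible $x^0$ with $0<x^0<u$, it sets $x^{k+1}\doteq x^k+t_kd^k$, where $d^k$ globally solves

$$\min\ \tfrac12d^TQd+\nabla f(x^k)^Td\quad\text{subject to}\quad Ad=0,\ \|(S^k)^{-1}d\|\le\beta.\tag{2}$$

Here $S^k\doteq\operatorname{diag}(s^k)$ and $s^k_j\doteq\min\{x_j^k,u_j-x_j^k\}$. We allow any stepsizes with

$$1\le t_k\le\bar t,\qquad f(x^{k+1})\le f(x^k+d^k),\qquad s^{k+1}\ge(1-\beta)s^k.\tag{3}$$

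This covers the line search of [13] and Dikin's unit stepsizes, $\bar t=1$.

For convex QP with a nonempty bounded solution set and $\bar t=1$, Monteiro and Tsuchiya [10] proved convergence to an optimal solution, building on [6, 12]. The early nonconvex analyses [1, 18] assume nondegeneracy. The closest work to ours is that of Tseng [13]. He showed that $\{f(x^k)\}$, if bounded below, always converges linearly. He also showed that bounded iterates converge linearly when $m=0$ and $Q$ is *rank dominant*, and he asked whether these two assumptions can be relaxed. Related first-order methods are studied in [2, 14], but those results do not cover (2).

The iterates can in fact be much slower than the objective values. If $f(x)=x_1(1+x_2)$ on the unit square and $f(x^0)<1$, then $x_2^k$ is of order $1/k$. Our results explain when this happens and what else can happen.

- For linear convergence of the iterates, the assumption $m=0$ can be removed, and rank dominance cannot be weakened to any other condition on $(Q,A)$ (Theorem 1).
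- For $\bar t=1$ and any $Q$ and $\beta$, the limit of a convergent run satisfies 1st-order and weak 2nd-order conditions (Theorem 2).
- Such a run converges either linearly or at the exact rate $1/k$, unless exactly two bounds carry multipliers and $\beta\ge3\sqrt2/5$ (Theorem 3). This exception is needed (Proposition 1).
- For $\bar t=1$, adding $I/(k+1)$ to $Q$ in (2) gives linear convergence for every $Q$, when the objective values are bounded below (Theorem 4).

Theorems 2 and 3 presuppose convergence. For the unmodified algorithm, we prove convergence of all runs with bounded objective values only under rank dominance.

Products and quotients of vectors are componentwise, $e$ is a vector of ones, $\|\cdot\|$ is the 2-norm, and $P_L$ is the orthogonal projector onto a subspace $L$. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for all large $k$, where $C$ may depend on the data and the run. We write $a_k\asymp b_k$ if also $b_k\lesssim a_k$. Linear convergence of the iterates means $\|x^k-x^*\|\lesssim\rho^k$ for some $\rho<1$. We often use two facts about a fixed linear map $\mathcal L$: its range is closed, and $\operatorname{dist}(h,\ker\mathcal L)=O(\|\mathcal Lh\|)$.

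## 2 Basic Properties

For $I\subseteq\{1,\dots,n\}$, let

$$V\doteq\operatorname{Null}(A),\qquad V_I\doteq\{h\in V:h_I=0\},\qquad K_I\doteq\{v\in V_I:Qv\perp V_I\}.$$

If $Q\succeq0$ on $V_I$, then $K_I=\{v\in V_I:v^TQv=0\}$.

A feasible $x$ satisfies the *1st-order condition* if it has a *multiplier*. This is a vector $r\in\nabla f(x)+V^\perp$ with $r_j\ge0$ if $x_j=0$, $r_j\le0$ if $x_j=u_j$, and $r_j=0$ otherwise. It satisfies the *weak 2nd-order condition* if $Q\succeq0$ on $V_N$, where $N$ indexes its active bounds.

Let $w^k\doteq d^k/s^k$. By the optimality conditions for (2) (see [3, 13]), there is $\lambda_k\ge0$ with $\lambda_k(\|w^k\|-\beta)=0$ and

$$r^k\doteq-\lambda_kw^k/s^k\in\nabla f(x^k+d^k)+V^\perp,\tag{4}$$

$$h^TQh+\lambda_k\|h/s^k\|^2\ge0\qquad\forall h\in V.\tag{5}$$

If $\lambda_k=0$, then $x^k+d^k$ solves (1) globally and the algorithm stops. We call a run *proper* if it does not stop and $\{f(x^k)\}$ is bounded below. We then write $\epsilon_k\doteq f(x^k)-\lim_if(x^i)$.

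Our first lemma is the known uniform bound on weighted projections [5, 11, 17].

**Lemma 1** *For each subspace $L$ there is $\chi$ with the following property. If $D$ is a positive definite diagonal matrix and $h^TDv=0$ for all $v\in L$, then $\|h\|\le\chi\operatorname{dist}(h,L)$.*

Since $(S^k)^2r^k\in V$, Lemma 1 with $L=V^\perp$ gives

$$\|r^k\|\lesssim\|P_Vr^k\|=\|P_V\nabla f(x^k+d^k)\|.\tag{6}$$

Part (a) of the next lemma is essentially [13, Theorem 1]. We repeat Tseng's argument at the point $x^k+d^k$, where (4) holds.

**Lemma 2** *Consider a proper run.*

*(a) We have $\epsilon_{k+1}\lesssim\lambda_k\lesssim\epsilon_k-\epsilon_{k+1}$ and $|(d^k)^TQd^k|\lesssim\epsilon_k$. Hence $\epsilon_{k+1}\le\rho_0\epsilon_k$ for some $\rho_0<1$.*

*(b) The vectors $q^k\doteq\epsilon_k/s^k$ satisfy $\|q^{k+1}\|\le\rho_0\|q^k\|+O(\|r^k\|)$. They are bounded if $\{x^k\}$ is bounded.*

**Proof.** Let $\hat x\doteq x^k+d^k$. By (3)–(5),

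$$\epsilon_k-\epsilon_{k+1}\ge f(x^k)-f(\hat x)=\lambda_k\beta^2+\tfrac12(d^k)^TQd^k\ge\tfrac12\lambda_k\beta^2.$$

For (a), it remains to show $\epsilon_{k+1}\lesssim\lambda_k$. Let $\hat s_j\le2s_j^k$ be the distance from $\hat x_j$ to its nearest bound $\bar u_j$, and let $I\doteq\{j:\hat s_j\le\sqrt{\lambda_k}\}$. Since $|r_j^k|\hat s_j\le2\lambda_k$, the pair $(\hat x,r^k)$ satisfies the linear equations

$$Ax=b,\qquad P_V(r-\nabla f(x))=0,\qquad x_I=\bar u_I,\qquad r_j=0\ \ (j\notin I)$$

with residual $O(\sqrt{\lambda_k})$. There are finitely many such systems. Each one that occurs infinitely often is consistent, and has a solution $(\bar x,\bar r)$ within $O(\sqrt{\lambda_k})$ of $(\hat x,r^k)$. Then

$$f(\hat x)-f(\bar x)=(r^k)^T(\hat x-\bar x)-\tfrac12(\hat x-\bar x)^TQ(\hat x-\bar x)=O(\lambda_k).$$

Any two solutions satisfy $f(x')-f(x)=\frac12(r+r')^T(x'-x)=0$. Hence $f(\bar x)=\lim_if(x^i)$, and $\epsilon_{k+1}\lesssim\lambda_k$.

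For (b), (3) gives $1/s_j^{k+1}-1/s_j^k\lesssim|d_j^k|/(s_j^k)^2=|r_j^k|/\lambda_k$. Multiply by $\epsilon_{k+1}$ and use (a) and (6). ■

## 3 Linear Convergence and Rank Dominance

We call $(Q,A)$ *rank dominant* if

$$K_I\subseteq K_\emptyset\quad\text{whenever }Q\succeq0\text{ on }V_I.\tag{7}$$

For $m=0$, this says that each null vector of a positive semidefinite principal submatrix, padded with zeros, is a null vector of $Q$. It suffices to check the maximal such submatrices, so (7) is then condition (16) of [13].

Condition (7) holds if $Q$ is positive or negative semidefinite on $V$, and it holds for generic $Q$. For $m=0$, it fails for every nonzero $Q$ with zero diagonal, and hence for bilinear objectives.

**Theorem 1** *Fix $Q$, $A$, $\beta\in(0,1)$ and $\bar t\in[1,\infty)$.*

*(a) If (7) holds, then for all $b,c,u$, the iterates of every proper run converge linearly.*

*(b) If (7) fails, then there are $b$, $c$, a finite $u$, and a global minimizer $x^*$ of (1) with the following property. Interior starting points with $f(x^0)<f(x^*)+1$ exist, and every run from such a point is proper and satisfies $\|x^k-x^*\|\asymp1/k$.*

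**Proof.** (a) By Lemma 2 and (3), it suffices to show $\|d^k\|\lesssim\sqrt{\epsilon_k}$.

We first claim that $\sigma_k\doteq\operatorname{dist}(d^k,K_\emptyset)\lesssim\sqrt{\epsilon_k}$. Otherwise, there are a subsequence and a set $I$ such that $\epsilon_k/\sigma_k^2\to0$, $s_I^k/\sigma_k\to0$, and $s_j^k\gtrsim\sigma_k$ for $j\notin I$. Then $\lambda_k/(s_j^k)^2\to0$ for $j\notin I$, so (5) gives $Q\succeq0$ on $V_I$.

Since $|d_j^k|\le s_j^k$, we can write $d^k/\sigma_k=h^k+o(1)$ with $h^k\in V_I$. Then $\operatorname{dist}(h^k,K_\emptyset)\to1$, so $P_VQh^k$ is bounded, and Lemma 2(a) gives $(h^k)^TQh^k\to0$. Thus $\operatorname{dist}(h^k,K_I)\to0$, contradicting (7).

Now write $d^k=d'+d''$, where $d''\in K_\emptyset$ and $d'$ is $(S^k)^{-2}$-orthogonal to $K_\emptyset$. Lemma 1 gives $\|d'\|\lesssim\sigma_k$. On $K_\emptyset$, the functional $l(v)\doteq\nabla f(x)^Tv$ is the same for all feasible $x$, and (4) gives $l(v)=-\lambda_kv^T(S^k)^{-2}d''$. Lemma 1 with $L=\ker l$ therefore gives

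$$\|d''\|\lesssim|l(d'')|=\lambda_k\|d''/s^k\|^2\le\lambda_k\beta^2\lesssim\epsilon_k.$$

(b) Among all $I$ and $v\in K_I\setminus K_\emptyset$ with $Q\succeq0$ on $V_I$, choose $v$ with smallest support. Enlarge $I$ to $\{j:v_j=0\}$.

Then $K_I$ is spanned by $v$. Otherwise $K_I$ contains a nonzero $v'$ with smaller support, and $v'\in K_\emptyset$ by minimality. Some $v-tv'$ then has smaller support and is not in $K_\emptyset$, a contradiction.

Choose a minimal $B\subseteq I$ with $V_B=V_I$, so that $h\mapsto h_B$ maps $V$ onto $\Re^B$. Scale $v$ so that $v_{j_0}=1$ for some $j_0$, and let $B'\doteq B\cup\{j_0\}$. Then $Q\succ0$ on $V_{B'}$. There is $\mu\ne0$ with $v^TQh=\mu^Th_B$ for all $h\in V$. The algorithm is invariant under the reflections $x_j\mapsto u_j-x_j$, so we may assume $\mu\ge0$.

Set $x_j^*=0$, $u_j=1$ for $j\in B'$, and $x_j^*=R$, $u_j=2R$ otherwise. Set $b=Ax^*$, and choose $c$ so that $\nabla f(x^*)$ equals $\Gamma$ on $B$ and $0$ elsewhere. The constants $R,\Gamma$ are chosen below. For $i\in B$, take $h^i\in V$ whose restriction to $B'$ is the $i$th unit vector. Every feasible $x$ can be written as

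$$x=x^*+x_{j_0}v+\sum_{i\in B}x_ih^i+z'(x),\qquad z'(x)\in V_{B'}.$$

Since $0\le x_B\le e$, there is $c_0>0$ such that, for all large $\Gamma$ and all $R$,

$$f(x)-f(x^*)\ge e^Tx_B+c_0\|z'(x)\|^2.\tag{8}$$

Thus $x^*$ is a global minimizer. Also, $\|x-x^*\|$ is bounded on the level set $f<f(x^*)+1$, uniformly in $\Gamma$ and $R$. Fix $\Gamma$ and $R$ so large that, on this level set, $\nabla f(x)^Th^i\ge1$ for $i\in B$ and $\min\{x_j,u_j-x_j\}\ge1$ for $j\notin B'$. The level set contains the interior points $x^*+t(v+\sum_ih^i)$ for small $t>0$.

Consider a run in the level set. By (4), $(r^k)^Th^i\ge1$, so the run is proper. Also $r_j^k=O(\lambda_k)$ for $j\notin B'$. Hence, for $i\in B$ and large $k$, we have $r_i^k\ge1/2$, so $d_i^k<0$ and $s_i^k\le2\lambda_k$. With Lemma 2, this gives $x_i^k\asymp\lambda_k\asymp\epsilon_k$.

Testing (4) on $V_{B'}$ gives $z'(x^k+d^k)=O(\lambda_k)$. Thus $f(x^k)\to f(x^*)$, and (8) gives $z'(x^k)=O(\sqrt{\epsilon_k})$. In particular, $d^k-d^k_{j_0}v\to0$. Testing (4) with $v$ now gives

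$$d_{j_0}^k\|v/s^k\|^2=-\mu^T(x^k+d^k)_B/\lambda_k+o(1).$$

Therefore $-d^k_{j_0}\asymp(s_{j_0}^k)^2$. It follows that $x^k_{j_0}\to0$ and $1/x_{j_0}^{k+1}-1/x_{j_0}^k\asymp1$. So $x_{j_0}^k\asymp1/k$, while the other terms of $x^k-x^*$ decay geometrically. ■

## 4 Optimality of the Limit

In this section and the next, $\bar t=1$ and a proper run converges to $x^*$. By reflection, we assume that all active bounds are lower bounds. Let

$$N\doteq\{j:x_j^*=0\},\qquad z^k\doteq x^k-x^*,\qquad g\doteq\nabla f(x^*),\qquad\ell_k\doteq g^Tz^k.$$

For large $k$ we have $s_N^k=x_N^k=z_N^k$.

We use a local Karmarkar potential, an idea of Tsuchiya [16]. Its behavior is governed by an inequality of the kind used in [6, 10], which we prove in the form needed.

**Lemma 3** *Let $\alpha\in\Re^p$ satisfy $0<\|\alpha\|<1$ and $e^T\alpha>\|\alpha\|^2$, and let $a\doteq\|\alpha\|^2/e^T\alpha$. If $\prod_j(1-\alpha_j)\le(1-a)^p$, then either $\alpha=ae$, or else $p=2$, $\alpha>0$ and $\|\alpha\|^2\ge8/9$.*

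**Proof.** Assume $\alpha\ne ae$, so that $\alpha$ is not constant.

If $p=2$, let $\Sigma\doteq2-e^T\alpha$ and $P\doteq\sqrt{(1-\alpha_1)(1-\alpha_2)}$. Then $\Sigma>2P$ and

$$P-(1-a)=(\Sigma-2P)(\Sigma+P-1)/(2-\Sigma).$$

So the hypothesis gives $\Sigma+P\le1$. Hence $\alpha>0$, $P\le1/3$, and $\|\alpha\|^2=1+(1-\Sigma)^2-2P^2\ge1-P^2\ge8/9$.

Let $p\ge3$ and $l\doteq p-1$. We show that $G(\alpha)\doteq\sum_j\log(1-\alpha_j)-p\log(1-a)$ is positive.

Choose $X>Y$ so that $(X,Y,\dots,Y)$ has the same sum and norm as $\alpha$. By the Cauchy–Schwarz inequality, $\max_j\alpha_j\le X<1$. The function $\log(1-t)$ has negative third derivative. So for $t\le X$ it lies above the quadratic that is tangent to it at $Y$ and agrees with it at $X$. Summing over $j$ gives $G(\alpha)\ge G(X,Y,\dots,Y)$, and we may assume $\alpha=(X,Y,\dots,Y)$. If $Y\le0$, then $a\ge X$ and $G(\alpha)>0$. So assume $Y>0$.

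For $0<\tau\le1/\|\alpha\|$,

$$G(\tau\alpha)=\sum_{i\ge1}\frac{(\tau a)^i}{i}\Big(p-\sum_j(\alpha_j/a)^i\Big).$$

The last factor is concave in $i$ and vanishes at $i=0$. It is therefore nonnegative up to some $i_0$ and negative afterwards, so $G(\tau\alpha)/\tau^{i_0}$ is nonincreasing. Thus it suffices to treat the arc $X^2+lY^2=1$, $0<Y<X$.

On this arc, $G$ vanishes at the endpoint $Y=X$. With $\Sigma\doteq X+lY>1$,

$$X\frac{dG}{dY}=l(X-Y)\Big[\frac{X+Y-1}{(1-X)(1-Y)}-\frac p{\Sigma(\Sigma-1)}\Big].$$

It remains to show that the bracket is negative. Put $t\doteq(1-X)/Y$, so that $Y=2t/(l+t^2)$. The claim is clear if $t\ge1$. For $t<1$ it reads

$$2(1-t)(l-t)\Sigma<p\,(l-2t+t^2).$$

This holds because $(1-t)\Sigma\le(1-t)(1+2t)\le\frac98$ and $l-2t+t^2>\frac34(l-t)$. ■

**Theorem 2** *Let $\bar t=1$ and $\beta\in(0,1)$, and let a proper run converge to $x^*$. Then $x^*$ satisfies the 1st-order and weak 2nd-order conditions. Let $B$ be the union of the supports of all multipliers at $x^*$, and let $p\doteq|B|$. Then:*

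*(a) $q_j^k\to0$ for $j\notin B$.*

*(b) $x_j^k\asymp\ell_k\asymp\lambda_k\asymp\epsilon_k\asymp\epsilon_{k+1}$ for $j\in B$.*

*(c) If $p\ne2$ or $\beta^2<8/9$, then some multiplier $r^*$ satisfies $r_j^*x_j^k/\ell_k\to1/p$ for all $j\in B$.*

**Proof.** Taking limits in (5) gives $Q\succeq0$ on $V_N$.

If $g\in V^\perp$, then $0$ is a multiplier. It is the only one, since every multiplier $r$ satisfies $r_N^Tx_N^k=\ell_k=0$. Thus $B=\emptyset$, and (a) follows from (6) and Lemma 2(b).

Assume $g\notin V^\perp$. Then

$$1\lesssim\|r^k\|\le\lambda_k/\min_js_j^k\lesssim\lambda_k/\epsilon_k\lesssim1.$$

Thus $\lambda_k\asymp\epsilon_k\asymp\min_js_j^k$, and so $\epsilon_{k+1}\asymp\epsilon_k$.

Call a subsequence *settled* if $q^k$, $w^k$ and $\lambda_k/\epsilon_k$ converge along it, say to $q$, $w$ and $\bar\lambda>0$. Every subsequence contains a settled one. Let $J\subseteq N$ be the support of $q$, and let $\alpha\doteq-w_J$. The limit $r=-\bar\lambda wq$ of $r^k$ lies in $g+V^\perp$ and is supported on $J$. Hence $\alpha\ne0$, and $\ell_k=r_J^Tx_J^k$ for *all* $k$. Along the subsequence,

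$$\ell_k/\epsilon_k\to\bar\lambda e^T\alpha,\qquad\ell_{k+1}/\epsilon_k\to\bar\lambda(e^T\alpha-\|\alpha\|^2).\tag{9}$$

Consequently $|\ell_k|\lesssim\epsilon_k\lesssim\ell_k-\ell_{k+1}$ along the whole sequence. Since $\ell_k\to0$, we obtain $\ell_k\asymp\epsilon_k$. Thus $e^T\alpha>\|\alpha\|^2$ in (9).

Let $p'$ be the largest size of such a set $J$, and define

$$\Psi_k\doteq\max_{|J|=p'}\ \prod_{j\in J}\frac{\ell_k}{s_j^k},\qquad\bar\Psi\doteq\limsup_k\Psi_k\in(0,\infty).$$

Choose a settled subsequence along which $\Psi_{k+1}\to\bar\Psi$. Its set $J$ has size $p'$ and eventually attains the maximum in both $\Psi_k$ and $\Psi_{k+1}$. By (9), with $a$ as in Lemma 3,

$$1\le\lim\frac{\Psi_{k+1}}{\Psi_k}=\frac{(1-a)^{p'}}{\prod_j(1-\alpha_j)}.$$

Lemma 3 gives $\alpha>0$. The corresponding limit $r^*$ of $r^k$ is therefore a multiplier with support $J$.

Every multiplier $r$ satisfies $r_N^Tx_N^k=\ell_k\lesssim\epsilon_k$. Hence $x_B^k=O(\epsilon_k)$, and the support of each cluster point of $\{q^k\}$ contains $B\supseteq J$. By maximality, these supports all equal $B=J$. This proves (a) and (b).

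Under the hypothesis of (c), Lemma 3 gives $\alpha=ae$. So $r_j^*x_j^k/\ell_k\to1/p$ and $\Psi_{k+1}/\Psi_k\to1$ along the chosen subsequence, whence $\bar\Psi=p^p\prod_Br_j^*$. For all large $k$, the $p$ positive numbers $r_j^*x_j^k/\ell_k$ have sum 1 and product $\prod_Br_j^*/\Psi_k\ge p^{-p}-o(1)$. By the equality case of the arithmetic–geometric mean inequality, they all tend to $1/p$. ■

**Corollary 1** *Let $\bar t=1$ and $\beta\in(0,1)$, and let $(Q,A)$ be rank dominant. Then the AS algorithm stops at a global minimizer, or $f(x^k)\to-\infty$, or $\{x^k\}$ converges linearly to a point satisfying the 1st-order and weak 2nd-order conditions.*

For unit stepsizes, this covers both the box-constrained case of [13] and primal convergence in the convex case [10], with no boundedness assumption on the iterates. We do not claim optimality of the limit for $\bar t>1$, as long steps can fail even for linear programs [9].

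## 5 A Dichotomy for the Convergence Rate

We keep the setting of Theorem 2. Below, $\rho\in[\rho_0,1)$ is a constant that may be increased finitely many times. Since $g\perp V_B$, (4) gives

$$h^TQz^{k+1}=-\lambda_k(w^k)^T(h/s^k)\qquad\forall h\in V_B.\tag{10}$$

We first show that the limit in Theorem 2(a) is approached geometrically. If it were not, rescaling the run would produce an AS orbit for a bilinear function with an impossible past.

**Lemma 4** *$q_j^k\lesssim\rho^k$ for $j\notin B$.*

**Proof.** Let $\mu_k\doteq\max_{j\notin B}q_j^k\to0$, and suppose the claim fails for every $\rho<1$. Then $\{\mu_k\exp(k/\nu)\}_k$ is unbounded for each integer $\nu\ge1$. So there is $k_\nu\ge\nu$ with

$$\mu_k\le\exp((k_\nu-k)/\nu)\,\mu_{k_\nu}\qquad\forall k\le k_\nu.\tag{11}$$

Write $\mu,\epsilon,s$ for the values at $k_\nu$, and let $\sigma\doteq\epsilon/\mu=\min_{j\notin B}s_j$. By (11) with $k=0$ and Lemma 2(a), $\epsilon/\mu^2\to0$ as $\nu\to\infty$. Thus $\epsilon=o(\sigma)$ and $\sigma=o(\mu)$.

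*The limiting orbit.* Pass to a subsequence on which all $s_j/\sigma$ and $s_j/\mu$ converge in $[0,\infty]$. Define

$$G\doteq\{j:s_j\asymp\sigma\},\qquad I\doteq\{j:s_j=o(\mu)\},\qquad H\doteq\{j:s_j\asymp\mu\}.$$

These are subsets of $N$, with $G\neq\emptyset$ and $B\cup G\subseteq I$. Let $U\doteq\{v\in V_I:Qv\perp V_{B\cup G}\}$. For $v\in U$, we have $v^TQv=0$, and $v^TQz$ is a linear function of $z_{B\cup G}$ for $z\in V$.

Fix an integer $i\le0$, and let $k=k_\nu+i$. Then $s^k\asymp s$, and $\epsilon_k\asymp\epsilon$ by (11). Also $P_{V_B}Qz^k=O(\mu)$ by (10). By a diagonal argument, we may assume that for each $i$,

$$\epsilon_k/\epsilon\to\hat\epsilon_i,\qquad\lambda_k/\epsilon\to\hat\lambda_i,\qquad w_G^k\to\xi^i,\qquad w_H^k\to\eta^i,$$

and that there are $h^i,v^i\in V$ with

$$z^k_{B\cup G}/\sigma\to h^i_{B\cup G},\qquad(z^k_{I\cup H},P_{V_B}Qz^k)/\mu\to(v^i_{I\cup H},P_{V_B}Qv^i).$$

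Here $h^i\in V_B$, $h_G^i>0$ and $v_H^i>0$, and (10) gives $v^i\in U$. The increments $\Delta h^i\doteq h^{i+1}-h^i$ and $\Delta v^i\doteq v^{i+1}-v^i$ satisfy $\Delta h_G^i=\xi^ih_G^i$ and $\Delta v_H^i=\eta^iv_H^i$.

For $i\le-1$, $h\in V_B$ and $v\in U$, we have

$$h^TQv^{i+1}=-\hat\lambda_i(\xi^i)^T(h_G/h_G^i),\qquad v^TQh^{i+1}=-\hat\lambda_i(\eta^i)^T(v_H/v_H^i),\tag{12}$$

$$|h^TQv|\le\hat\lambda_i\,\|h_G/h_G^i\|\,\|v_H/v_H^i\|.\tag{13}$$

To obtain (12), divide (10) by $\mu$ and by $\sigma$, respectively. To obtain (13), apply (5) to $t\sigma h\pm\mu v/t$, divide by $\epsilon$, pass to the limit, and optimize over $t>0$. Lemma 2(a) and (11) also give

$$\hat\epsilon_{i+1}\lesssim\hat\lambda_i\lesssim\hat\epsilon_i,\qquad h_j^i\ge\hat\epsilon_i\ge\rho_0^{\,i}\quad(j\in G).\tag{14}$$

In (14) and in the rest of the proof, the constants do not depend on $i$.

*Growth of $v_H^i$.* By (12) and (14), $P_{V_B}Qv^i$ is bounded. Hence $\Delta v^i$ is at bounded distance from $U\cap K_B$. By (12), $\Delta v_H^i$ is orthogonal to $\{v_H:v\in U\cap K_B\}$ with weights $(v_H^i)^{-2}$. Lemma 1 shows that $\Delta v^i_H$ is bounded, so

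$$\|v_H^i\|\lesssim1+|i|.\tag{15}$$

*The contradiction.* Let $\Phi_i\doteq(h^i)^TQv^i$. By (12) and (13),

$$\Phi_i-\Phi_{i+1}=\hat\lambda_i\|(\xi^i,\eta^i)\|^2+(\Delta h^i)^TQ\Delta v^i\ge\tfrac12\hat\lambda_i\|(\xi^i,\eta^i)\|^2.$$

For $i\le-2$, the same relations give

$$\hat\lambda_i\|\xi^i\|^2=-(\Delta h^i)^TQ(v^{i+2}-\Delta v^{i+1})\lesssim\hat\lambda_{i+1}\|\xi^i\|\,\|(\xi^{i+1},\eta^{i+1})\|.$$

Since $\hat\lambda_{i+1}\lesssim\hat\lambda_i$, these two estimates imply $\Phi_{i+1}\ge\Phi_0+c_0\hat\lambda_i\|\xi^i\|^2$ for some $c_0>0$. Taking $v=v^{i+1}$ in (12), we get

$$\sum_{j\in H}\log\frac{v_j^i}{v_j^{i+1}}\ge-\sum_{j\in H}\eta_j^i(1+\eta_j^i)=\frac{\Phi_{i+1}}{\hat\lambda_i}\ge\frac{\Phi_0}{\hat\lambda_i}+c_0\|\xi^i\|^2.$$

This includes the case $H=\emptyset$. Sum over $-l\le i\le-2$. By (14) and (15), $\sum_{i=-l}^{-1}\|\xi^i\|^2=O(\log l)$. For $j\in G$, it follows that $\log h_j^{-l}=O(\sqrt{l\log l})$. This contradicts $h_j^{-l}\ge\rho_0^{-l}$. ■

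Next we separate the active variables into fast and slow ones.

**Lemma 5** *If $B=\emptyset$, then $\{x^k\}$ converges linearly. In general, $N$ has a partition $F\cup L$ with $B\subseteq F$ such that*

$$\|x_F^k\|\lesssim\rho^k,\qquad|d_j^k|\lesssim(x_j^k)^2\ \text{ and }\ x_j^k\gtrsim1/k\quad(j\in L).$$

*Moreover, $\operatorname{dist}(z^k,K)\lesssim\rho^k$, where $K\doteq K_B\cap V_F$.*

**Proof.** By (10) and Lemma 4, $P_{V_B}Qz^k=O(\rho^k)$. Also $z_B^k=O(\epsilon_k)$. Hence $\operatorname{dist}(z^k,K_B)\lesssim\rho^k$.

Write $d^k=d'+d''$, where $d''\in K_B$ and $d'$ is $(S^k)^{-2}$-orthogonal to $K_B$. Lemma 1 gives $\|d'\|\lesssim\rho^k$. For $v\in K_B$, (10) gives

$$|v^T(S^k)^{-2}d''|=|v^TQz^{k+1}|/\lambda_k\lesssim\|v\|\,\|z_B^{k+1}\|/\lambda_k\lesssim\|v\|.$$

If $B=\emptyset$, this forces $d''=0$, and convergence is linear. In general, Lemma 1 applied to $(S^k)^{-2}d''$ and $K_B^\perp$ shows that $(S^k)^{-2}d''$ is bounded. Thus

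$$|d_j^k|\lesssim\rho^k+(s_j^k)^2\qquad\forall j.$$

Fix $j\in N$ and $\rho_1\in(\rho,1)$. If $x_j^k<\rho_1^k$ for all large $k$, put $j$ in $F$. Otherwise put it in $L$.

For large $k$, the inequality $x_j^k\ge\rho_1^k$ implies $|w_j^k|\le C((\rho/\rho_1)^k+x_j^k)\le1-\rho_1$, so it persists at step $k+1$. For $j\in L$, it follows that $w_j^k\to0$. Then $x_j^k$ decays more slowly than every geometric sequence, so $|d_j^k|\lesssim(x_j^k)^2$. Hence $1/x_j^k$ has bounded increments. Replacing $\rho$ by $\rho_1$ completes the proof. ■

Assume now that $p\ge1$, and that

$$p\ne2\quad\text{or}\quad\beta<3\sqrt2/5.\tag{16}$$

The algorithm is invariant under positive scaling of the variables, so we may take $r_B^*=e$ in Theorem 2(c). Then $e$ belongs to $W\doteq\{h_B:h\in V\}$, and

$$x_B^k=(\ell_k/p)(e+\delta^k),\qquad\delta^k\in W,\quad e^T\delta^k=0,\quad\delta^k\to0.$$

Define $M:K\to W$ by $v^TQh=(Mv)^Th_B$ for all $h\in V$. Thus $Mv$ is the change of the multiplier along $v$. By (10),

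$$v^T(S^k)^{-2}d^k=-\theta_k(Mv)^T(e+\delta^{k+1})\quad\forall v\in K,\qquad\theta_k\doteq\frac{\ell_{k+1}}{p\lambda_k}\asymp1.\tag{17}$$

Let $y^k\doteq P_Kz^k=z^k+O(\rho^k)$. Suppressing the index $k$, put

$$\alpha\doteq-w_B^k,\quad a\doteq\frac{\|\alpha\|^2}{e^T\alpha},\quad\zeta\doteq\alpha-ae,\quad\Delta y\doteq y^{k+1}-y^k,\quad\omega\doteq\frac{\Delta y}{s^k},$$

and let $E_k\doteq\|\zeta\|^2+\|\omega\|^2$.

Theorem 2(c) and (9) show that $\zeta\to0$, that $a$ stays away from 0, and that $\limsup a\le\beta/\sqrt p$. By Lemma 5, $\omega_F=0$ and $\omega_j=w_j^k+O(\rho^k)\to0$ for $j\notin F$. In particular, $E_k\to0$ and $\|d^k\|^2\lesssim E_k+\rho^k$. Our potential is

$$\phi_k\doteq p\log\frac{(e+My^k)^Tx_B^k}p-\sum_{j\in B}\log x_j^k=e^TMy^k+O(\|My^k\|^2+\|\delta^k\|^2).\tag{18}$$

**Lemma 6** *Assume $p\ge1$ and (16), and let $\Pi$ be the orthogonal projector onto $e^\perp$.*

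*(a) There is $c_0>0$ with $\phi_k-\phi_{k+1}\ge c_0E_k-O(\rho^k)$. In particular, $\sum_kE_k<\infty$.*

*(b) Both $\delta^k$ and $\delta^{k+1}$ equal $-\Pi My^k+o(\|My^k\|)+O(\sqrt{E_k}+\rho^k)$.*

**Proof.** Lemma 4 gives $r_j^k=O(\rho^k)$ for $j\notin B$. So (4) implies

$$P_W(\lambda_k\alpha/x_B^k)=e+My^{k+1}+O(\rho^k).\tag{19}$$

(a) Take inner products of (19) with $x_B^k$ and $x_B^{k+1}$. Up to errors $O(\lambda_k\rho^k)$,

$$(e+My^{k+1})^Tx_B^k=\lambda_ke^T\alpha,\qquad(e+My^{k+1})^Tx_B^{k+1}=(1-a)\lambda_ke^T\alpha.$$

Therefore

$$\phi_k-\phi_{k+1}=\sum_j\log\frac{1-\alpha_j}{1-a}+p\log\Big(1-\frac{(M\Delta y)^Tx_B^k}{\lambda_ke^T\alpha}\Big)+O(\rho^k).\tag{20}$$

The definition of $a$ gives $ae^T\zeta=-\|\zeta\|^2$. So the first term of (20) equals

$$\frac{\|\zeta\|^2}{a(1-a)}\Big(1-\frac a{2(1-a)}+o(1)\Big).$$

For the second term, choose $h\in V$ with $\|h\|\lesssim\epsilon_k$ and $h_B=\zeta x_B^k=(1-a)x_B^k-x_B^{k+1}$. Outside $B$, we have $h/s^k=O(\rho^k)$. For fixed $t>0$, apply (5) to $\sqrt t\,h-\Delta y/\sqrt t$. Since $\Delta y^TQ\Delta y=0$, we get

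$$2(M\Delta y)^Th_B/\lambda_k\le t\|\zeta\|^2+\|\omega\|^2/t+O(\rho^k).$$

Also, (10) gives $(M\Delta y)^Tx_B^{k+1}/\lambda_k=-\|\omega\|^2+O(\rho^k)$. Insert these in (20), and use $e^T\alpha=pa+o(1)$:

$$a(1-a)(\phi_k-\phi_{k+1})\ge\Big(1-\frac a{2(1-a)}-\frac t2\Big)\|\zeta\|^2+\Big(1-\frac1{2t}\Big)\|\omega\|^2-o(E_k)-O(\rho^k).$$

If $p=1$, then $\zeta=0$, and we take $t=1$. If $p\ge2$, then (16) gives $\limsup a<3/5$. Both coefficients are then eventually bounded below by a positive constant, for $t$ slightly above $1/2$. Summability follows because $\phi_k\to0$.

(b) The left side of (19) equals $(p\lambda_ka/\ell_k)\big(e-\delta^k+O(\|\zeta\|+\|\delta^k\|^2)\big)$. Hence the scalar factor tends to 1. Apply $\Pi$, and use $\Delta y=O(\|\omega\|)$ and $\delta^{k+1}=\delta^k+O(\|\zeta\|)$. ■

**Theorem 3** *Let $\bar t=1$, and let a proper run converge to $x^*$. Let $p$ be the number of indices at which some multiplier at $x^*$ is nonzero. Assume $p\ne2$ or $\beta<3\sqrt2/5$. Then either*

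*(i) $\{x^k\}$ converges linearly, or*

*(ii) $\|x^k-x^*\|\asymp1/k$.*

*In case (ii), also $\|P_V(\nabla f(x^k)-\nabla f(x^*))\|\asymp1/k$, and $x^*$ is an endpoint of a segment of points satisfying the 1st-order condition.*

**Proof.** By Lemma 5, we may assume $p\ge1$.

*Step 1: the variables of order $1/k$.* By (17) and Lemma 5, each $v\in K$ satisfies

$$\sum_{j\in L}v_j\big(1/x_j^{k+1}-1/x_j^k\big)=\theta_ke^TMv+o(1).$$

Let $\tau_k\doteq\sum_{i<k}\theta_i\asymp k$. The vectors $1/(\tau_kx_L^k)$ are bounded, and each cluster point $\pi\ge0$ satisfies

$$\pi^Tv_L=e^TMv\qquad\forall v\in K.\tag{21}$$

If $L=\emptyset$, the left side is zero. Along a subsequence with limit $\pi$, (21) shows that $\tau_ke^TMy^k$ tends to the size of the support of $\pi$. Hence $e^TMy^k=O(1/k)$ along the whole sequence. By (21) again, $\pi^Tx_L^k=O(1/k)$ for every cluster point $\pi$.

Let $L_1$ be the union of the supports of the cluster points, and let $L_2\doteq L\setminus L_1$. We have shown that

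$$x_j^k\asymp1/k\quad(j\in L_1),\qquad kx_j^k\to\infty\quad(j\in L_2).$$

Put $\Theta_k\doteq k^{-2}$ if $L_1\ne\emptyset$, and $\Theta_k\doteq\rho^k$ otherwise. Let $K'\doteq K\cap V_{L_1}$, and split $y^k=\bar y^k+\tilde y^k$ with $\tilde y^k\doteq P_{K'}y^k$. Then $\bar y^k$ is a linear function of $y^k_{L_1}$, so

$$\|\bar y^k\|^2\lesssim\Theta_k,\qquad\|\bar y^{k+1}-\bar y^k\|\lesssim\Theta_k.\tag{22}$$

By (21), $e^TM\tilde y^k=0$. So (17) and Lemma 6(b) give

$$(\tilde y^k)^T(S^k)^{-2}d^k\ge\tfrac12\theta_k\|M\tilde y^k\|^2-O(E_k+\Theta_k).\tag{23}$$

*Step 2: $L_2$ is empty.* By Lemma 6(a), the partial sums of the left side of (23) are bounded below. We evaluate them by coordinates. Those in $F\cup L_1$ contribute nothing. Put $\psi^k\doteq z^k-\tilde y^k$, so that $\psi^k=O(1/k)$ and $\psi^{k+1}-\psi^k=O(k^{-2})$.

Let $j\notin N$. Then $z_j/s_j^2$ is a Lipschitz function of $x_j$ near $x_j^*$. So $z_j^kd_j^k/(s_j^k)^2$ is the increment of its antiderivative, up to $O(|d_j^k|^2)$. Since $\|d^k\|^2$ and $\|\psi^k\|\|d^k\|$ are summable, this coordinate contributes a bounded amount.

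Let $j\in L_2$. Then $\psi_j^k/x_j^k$ is bounded, $(w_j^k)^2$ is summable, and

$$\frac{\tilde y_j^kd_j^k}{(x_j^k)^2}=\log\frac{x_j^{k+1}}{x_j^k}+\frac{\psi_j^{k+1}}{x_j^{k+1}}-\frac{\psi_j^k}{x_j^k}+O\Big((w_j^k)^2+\frac1{k^2x_j^k}\Big).$$

If $L_2\ne\emptyset$, let $X_k\doteq\max_{j\in L_2}1/x_j^k$. Summation gives

$$\log X_k\lesssim1+\sum_{i=1}^kX_i/i^2.$$

Since $X_i=o(i)$, this yields $\log X_k=o(\log k)$. The series on the right then converges, so $X_k$ is bounded. This contradicts $x_N^k\to0$. Hence $L=L_1$ and $K'\subseteq V_N$.

*Step 3: $E_k\lesssim\Theta_k$.* Choose $v\in K'$ with $Mv=M\tilde y^k$ and $\|v\|\lesssim\|M\tilde y^k\|$. By (17), the left side of (23) equals $v^T(S^k)^{-2}d^k$. Since $v_N=0$, this is $O(\|M\tilde y^k\|\|d^k\|)$. With (22), we obtain

$$\|My^k\|^2\lesssim E_k+\Theta_k.\tag{24}$$

Let $\Lambda_k\doteq\phi_k-e^TMy^k=\phi_k-e^TM\bar y^k$. By (18), (24) and Lemma 6(b), $|\Lambda_k|\lesssim E_k+\Theta_k$. By (22) and Lemma 6(a), there is then $c_1\in(0,1)$ with

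$$\Lambda_k-\Lambda_{k+1}\ge c_0E_k-O(\Theta_k)\ge c_1|\Lambda_k|-O(\Theta_k).\tag{25}$$

Increase $\rho$ so that $\rho>1-c_1$. From (25),

$$\Lambda_{k+1}\le(1-c_1)\Lambda_k+O(\Theta_k),\qquad-\Lambda_k\le\frac{-\Lambda_{k+1}}{1+c_1}+O(\Theta_k).$$

Iterate the first inequality from a fixed index. Iterate the second toward infinity, using $\Lambda_k\to0$. This gives $|\Lambda_k|\lesssim\Theta_k$, and (25) then gives $E_k\lesssim\Theta_k$.

*Step 4: conclusion.* If $L=\emptyset$, then $\|d^k\|^2\lesssim\rho^k$, and (i) holds.

Suppose $L\ne\emptyset$. Then $\|z^k\|\gtrsim1/k$ and $\|d^k\|\lesssim1/k$. By (22) and (24), $z^k$ is within $O(1/k)$ of $K''\doteq\{v\in K':Mv=0\}$. For a unit vector $v\in K''$, (17) gives $v^T(S^i)^{-2}d^i=0$ for all large $i$. Sum over $i\ge k$, using antiderivatives as in Step 2. With $s^*\doteq\lim s^k$, we get

$$\sum_{j\notin N}\frac{v_jz_j^k}{(s_j^*)^2}=O\Big(\|z^k\|^2+\sum_{i\ge k}\|d^i\|^2\Big)=O(\|z^k\|^2+1/k).$$

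If $P_{K''}z^k\ne0$, take $v$ in its direction. In either case, $\|z^k\|\lesssim\|z^k\|^2+1/k$, which proves (ii).

Finally, (21) gives $e^TMy^k\asymp1/k$, so $\|P_VQz^k\|\asymp1/k$. For a fixed large $k$, the vector $v=y^k$ has $v_F=0$ and $v_L>0$. For small $t\ge0$, the point $x^*+tv$ is therefore feasible, with multiplier $e+tMv$ on $B$. ■

Assumption (16) cannot be dropped, and its constant cannot be raised.

**Proposition 1** *Let $\bar t=1$ and $3\sqrt2/5<\beta<2\sqrt2/3$. There are a QP with $n=4$, $m=1$ and a proper run with $\|x^k-x^*\|\asymp k^{-1/2}$.*

**Proof.** Minimize $x_1(1+y)+x_2(1-y)$ over $x\ge0$ with $x_3+x_4=2R$, where $y\doteq(x_3-x_4)/2$. Let $J(y)\doteq(R+y)^{-2}+(R-y)^{-2}$. Mark the next iterate with primes, and write $x_i'=(1-\alpha_i)x_i$ for $i=1,2$. The step equations are

$$\lambda\alpha_{1,2}=x_{1,2}(1\pm y'),\qquad\lambda J(y)(y'-y)=x_2'-x_1',\qquad\|\alpha\|^2+J(y)(y'-y)^2=\beta^2.$$

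By homogeneity and symmetry, they define an odd map of $(\delta,y)$, where $\delta\doteq(x_1-x_2)/(x_1+x_2)$.

Put $a\doteq\beta/\sqrt2$, $\kappa\doteq a/(1-a)\in(\frac32,2)$, and $\vartheta\doteq2a^2/J(0)$. The origin is a fixed point, with $\alpha=ae$. If $\vartheta<1$, then (5) holds strictly there, so nearby the AS step is unique and the map is analytic. Its linearization is

$$\delta'=\delta-\kappa(\delta+y'),\qquad y'=y-(\vartheta/\kappa)\delta'.$$

The eigenvalues solve $(\mu-1+\kappa)(\mu-1)=\vartheta\mu^2$. At $J(0)=J_c\doteq a^2/(2-\kappa)$, we have $\vartheta<1$, and the eigenvalues are $-1$ and $(\kappa-1)/(2\kappa-3)>1$. The first falls below $-1$ with nonzero speed as $J(0)$ decreases.

We now find the 2-cycles with $(\delta',y')=-(\delta,y)$. Write $\alpha_{1,2}=\bar a(1\pm\nu)$ and $\bar\kappa\doteq\bar a/(1-\bar a)$. The step equations become

$$\operatorname{artanh}y'=\operatorname{artanh}\nu-\tfrac12\operatorname{artanh}(\bar\kappa\nu),\qquad2\bar a^2(1+\nu^2)+4y'^2J(y')=\beta^2,$$

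$$(1-y'^2)J(y')=\bar a(1-\bar a)\big[(\bar\kappa-1)\nu/y'+1-\bar\kappa\nu^2\big].$$

For small $\nu$, these determine $y'$, $\bar a$, $J(y')$, and hence $R$. Expansion gives $\bar a=a(1-(4-\kappa)\nu^2/4)+O(\nu^4)$ and $J(y')=J_c(1-C\nu^2)+O(\nu^4)$, where

$$4(2-\kappa)C=(4-\kappa)(4-\kappa+\kappa^2)-2(\kappa-1)(\kappa^2+2\kappa-4)+(2-\kappa)^2(2+\kappa)>\tfrac{19}2-8.$$

Since $0\le J(y')-J(0)=O(\nu^2)$, the negative eigenvalue satisfies $-1-\mu\asymp\nu^2$ along this family of cycles.

By the center manifold theorem and the flip normal form [7, Chapters 4 and 5], for $J(0)$ near $J_c$ there is a locally invariant curve containing these cycles. On it, the map is $\xi\mapsto\mu\xi+c_3\xi^3+O(\xi^4)$. A 2-cycle satisfies $-1-\mu=c_3\xi^2+O(|\xi|^3)$ with $|\xi|\asymp|\nu|$. Hence $c_3>0$ at $J(0)=J_c$.

For that value, small nonzero orbits on the curve satisfy $|\xi^k|\asymp k^{-1/2}$. The tangent to the curve has nonzero $y$-component, so $|y^k|\asymp k^{-1/2}$. Meanwhile $x_1^k$ and $x_2^k$ decay geometrically. ■

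## 6 Restoring Linear Convergence

The slow motion in Theorem 3 takes place along directions in which $f$ is nearly constant. A proximal term is a standard device for bounding the step by the decrease in $f$; compare [8, 15]. Letting it vanish slowly removes the slow motion and keeps the 2nd-order condition.

**Theorem 4** *Let $\beta\in(0,1)$ and $t_k=1$. In the quadratic term of (2), replace $Q$ by $Q+\gamma_kI$, where $\gamma_k\doteq1/(k+1)$. For every QP (1) and every feasible interior starting point, either $f(x^k)\to-\infty$, or $\{x^k\}$ converges linearly to a point satisfying the 1st-order and weak 2nd-order conditions.*

**Proof.** We now have $r^k\in\nabla f(x^{k+1})+\gamma_kd^k+V^\perp$, and (5) holds with $Q+\gamma_kI$. The method does not stop when $\lambda_k=0$. As in Lemma 2,

$$f(x^k)-f(x^{k+1})\ge\tfrac12\big(\lambda_k\beta^2+\gamma_k\|d^k\|^2\big).$$

Assume $\{f(x^k)\}$ is bounded below, and let $\tilde\lambda_k\doteq\lambda_k+\gamma_k^2\|d^k\|^2$. Repeat the proof of Lemma 2(a) with $I\doteq\{j:\hat s_j\le\tilde\lambda_k^{1/2}\}$. The extra residual $\gamma_kd^k$ is $O(\tilde\lambda_k^{1/2})$, so

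$$\epsilon_{k+1}\lesssim\tilde\lambda_k\lesssim\epsilon_k-\epsilon_{k+1}.$$

Thus $\epsilon_{k+1}\le\rho_0\epsilon_k$ for some $\rho_0\in(0,1)$ and all large $k$. Since $\|d^k\|^2\le2(k+1)\epsilon_k$, the iterates converge linearly to some $x^*$. The weak 2nd-order condition follows from $\lambda_k,\gamma_k\to0$.

For the 1st-order condition, we may assume $g\doteq\nabla f(x^*)\notin V^\perp$. By Lemma 1, $\|r^k\|\asymp1$, so $\lambda_k>0$ and $\epsilon_k>0$ for large $k$.

We claim that $\{q^k\}$ is bounded. We have $\epsilon_{k+1}\le C\max\{\lambda_k,\gamma_k\epsilon_k\}$. If the maximum is $\lambda_k$, the proof of Lemma 2(b) gives $\|q^{k+1}\|\le\rho_0\|q^k\|+O(1)$. Otherwise, $\|q^{k+1}\|\le C\gamma_k\|q^k\|/(1-\beta)\le\rho_0\|q^k\|$ for large $k$. This proves the claim.

The construction of a multiplier in Theorem 2 used only four facts: $\{q^k\}$ is bounded, $\lambda_k\lesssim\epsilon_k$, $\|w^k\|\le\beta$, and $\operatorname{dist}(r^k,g+V^\perp)\to0$. All four hold here. ■

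We do not know whether the alternative in Theorem 3 is determined by $x^*$ alone. We also have not classified the possible rates when (7) fails and either $\bar t>1$ or (16) fails.
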